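# Event Triggering Splits the Tolerance: Order-Optimal Rates for Robust Distributed Tracking of Marginally Stable Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how often the $N$ nodes of a sensor network must broadcast so that each of them tracks $M$ collectively observable, marginally stable linear targets with time-averaged mean-square error at most $\Delta$ per target, under every model in a relative entropy ball of radius $b\le1$. We determine the minimum rate over all causal strategies with packets of unlimited size, up to constants that depend only on the model of one target and on the sensor types. The result holds when $\Delta$ exceeds a polynomial in $N$. It covers every connected undirected network and, for $M=1$, every strongly connected one. In this regime, event triggering gains at most a constant factor over time triggering when $b=0$. When $b>0$, the largest possible gain is of order $N^{1/(2\kappa)}$, where $\kappa$ is the size of a Jordan block. A single strategy, which adapts its local tolerances without knowing $b$, is order-optimal for all $b\le 1$.

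**Index Terms**—Distributed estimation, event-triggered communication, model uncertainty, minimax transmission rate.

## I. Introduction

In a wireless sensor network most nodes cannot observe the state on their own, so they depend on broadcasts from their neighbors. Broadcasts also drain the batteries. Event-triggered filters, such as that of Battistelli, Chisci and Selvi [2], save energy by letting the data decide when a node speaks. If the model is wrong, however, the error and the number of broadcasts can both exceed their design values.

Ghion and Zorzi [1] combined the filter of [2] with the relative entropy ambiguity set of Levy and Nikoukhah [3]. Their goal was to solve the minimax filtering game in a distributed way and under a transmission constraint. They proved that, for a small tolerance, the error is bounded under the least favorable model of the centralized game. Following [4], they also proposed local tolerances computed offline. Three questions are left open. How much communication is needed to guarantee a given accuracy on the whole ambiguity set? Does event triggering help in the worst case? How should the local tolerances be chosen?

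Limits of this kind are best understood for a single link. With a known scalar model, thresholds improve on periodic sampling [5] and are optimal [6], [7]. Worst-case results point the other way. An open-loop schedule is minimax for the peak error under bounded noise [8], and under the assumptions of [9] event triggering cannot improve the $\ell_2$ gain of periodic control. For multi-hop networks, the age of information has been bounded through connected dominating sets [10] and controlled through virtual queues [11]. Those works involve neither model uncertainty nor the information carried by silence. To our knowledge, no matching bounds are known for the problem of [1].

In this paper we answer the three questions, up to constant factors, for marginally stable targets. Let $\kappa$ be the size of the largest Jordan block on the unit circle that some node cannot observe. We show that the minimum number of broadcasts per step in the whole network is of order

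$$\tau_0\,\Delta^{-1/(2\kappa-1)}+\tau_1\,(b/\Delta)^{1/(2\kappa)},$$

where $\tau_1\le\tau_0$ are obtained from a linear program on the graph. For time-triggered strategies the same formula holds with $\tau_0$ in place of $\tau_1$. The reason is that a fixed schedule must protect each target against the whole tolerance, while a data-driven strategy forces nature to divide the tolerance among the targets. The ratio $\tau_0/\tau_1$ can be of order $N^{1/(2\kappa)}$ and no larger.

The result requires $b\le1$ and $\Delta$ above a polynomial in $N$, which is a low-rate regime. For $M>1$ the network must be undirected. The lower bound allows arbitrary triggers, messages and estimators, so it applies to the filters of [1] and [2]. The strategy that attains it uses the topology, a shared random seed and packets of unlimited size. Its backbone adapts the classical argument that a dominating set can be connected at proportional cost [12]. Its tolerance update is a multiplicative weights rule [13], close in spirit to the debt queues of [11].

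Section II states the problem. Section III describes the strategy and Section IV analyzes it. Section V proves the lower bound and the main theorem. Section VI gives examples and Section VII concludes. Three lemmas are collected in the Appendix.

*Notation.* A *constant* is a positive number that depends only on the matrices $A,B$ and the list $\mathcal L$ introduced below. In particular, it does not depend on $N$, $M$, the graph, the placement of the sensors, $b$ or $\Delta$. We write $x\lesssim y$ if $x\le Ky$ for a constant $K$, and $x\asymp y$ if also $y\lesssim x$. For $r\in\mathbb R^N$ and a set $W$ of nodes, $r(W):=\sum_{j\in W}r_j$. The relative entropy is denoted by $D_{KL}$.

## II. Problem formulation

The network is a digraph on $\mathcal N=\{1,\dots,N\}$, where an arc $(j,i)$ means that $i$ hears $j$. For $W\subseteq\mathcal N$, let $\partial W$ be the set of nodes outside $W$ that are heard by some node of $W$. The nominal model of target $m=1,\dots,M$ is

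$$x^m_{t+1}=Ax^m_t+Bw^m_t,\qquad y^{i,m}_t=C^{i,m}x^m_t+D^{i,m}v^{i,m}_t,\quad i\in\mathcal N, \tag{1}$$

with $x_t^m\in\mathbb R^n$. The noises are independent, white and standard Gaussian, and they are independent of the Gaussian initial state $x_0$. The pairs $(C^{i,m},D^{i,m})$ come from a finite list $\mathcal L$ of sensor types. A type with $C=0$ describes a node that does not see the target.

The matrices $B$ and $D^{i,m}$ are invertible. A full row rank $B$ can be replaced by $(BB^\top)^{1/2}$ without changing the transition density, and likewise for $D^{i,m}$. Hence the case $M=1$ is the model of [1].

Let $\nu^m_t$ stack $w^m_t$ and all the $v^{i,m}_t$, let $\nu_t$ stack all the $\nu^m_t$, and let $Y_t$ collect all measurements up to time $t$. An actual model keeps the law of $x_0$ and specifies the conditional law $\tilde\phi_t$ of $\nu_t$ given $x_0,\nu_0,\dots,\nu_{t-1}$. It belongs to the ambiguity set $\mathcal B(b)$ if

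$$\mathbb E\big[D_{KL}(\tilde\phi_t,\mathrm N(0,I))\,\big|\,Y_{t-1}\big]\le b\quad\text{a.s., for all }t, \tag{2}$$

where the expectation is taken under the actual model. This is the constraint of [1], except that $\tilde\phi_t$ may depend on the whole past. Our lower bound uses only deterministic shifts of the mean of $w_t^m$, so the results also hold without this extension.

In a *strategy* $\pi$, the nodes share a random seed that is independent of the targets and the noises. At time $t$, node $i$ knows the seed, its measurements up to $t$, and the messages it heard before $t$, with their senders and times. As a function of these data it stays silent ($c^i_t=0$) or broadcasts an arbitrary message ($c^i_t=1$). It then forms estimates $\hat x^{i,m}_t$, which may also use the messages heard at time $t$. The worst-case error and rate are

$$J(\pi,b):=\max_{i,m}\limsup_{T\to\infty}\sup_{\mathcal B(b)}\frac1T\sum_{t<T}\mathbb E\|x^m_t-\hat x^{i,m}_t\|^2,$$

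$$R(\pi,b):=\limsup_{T\to\infty}\sup_{\mathcal B(b)}\frac1T\sum_{t<T}\sum_i\mathbb E[c^i_t].$$

We want to determine

$$R_{ET}(\Delta,b):=\inf\{R(\pi,b):J(\pi,b)\le\Delta\}.$$

We compare it with $R_{TT}(\Delta,b)$, the same infimum over *time-triggered* strategies, in which the $c^i_t$ depend only on the seed.

For nonempty $W\subseteq\mathcal N$, let $O^m_W$ be the intersection of the unobservable subspaces $O_j^m$ of the pairs $(A,C^{j,m})$, $j\in W$. The *order* of an $A$-invariant subspace $O$ is the size of the largest Jordan block of $A|_O$ with eigenvalue of modulus one, or zero if there is none. Let $\kappa$ be the largest order among the $O^m_i$. We assume the following throughout.

- **A1.** The eigenvalues of $A$ lie in the closed unit disk. Jordan blocks on the circle are allowed.
- **A2.** Every target is collectively observable, i.e. $O^m_{\mathcal N}=\{0\}$.
- **A3.** $\kappa\ge1$. Otherwise every target is detectable from every single node.
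- **A4.** The network is strongly connected, and either **(U)** it is undirected or **(D)** $M=1$.

We call $W$ *$m$-blind* if $O^m_W$ has order $\kappa$. If $W$ is not $m$-blind, neither is any superset of it. Let $\mathcal O$ be the family of the subspaces $O^m_W$ of order $\kappa$. It has at most $2^{|\mathcal L|}$ elements.

For $U\subseteq\mathcal N$, let $W_i(U)$ consist of $i$ and of the nodes having a path to $i$ on which all nodes other than $i$ lie in $U$. These are the nodes whose data can reach $i$ when only $U$ broadcasts. Notice that

$$\partial W_i(U)\cap U=\emptyset. \tag{3}$$

The network enters the result through a function $\Gamma(f)$, $f\in\mathbb R^M_+$, which measures the cost of refreshing each target $m$ with frequency $f_m$. In case (U) we set

$$\Gamma(f):=\min\{r(\mathcal N):\ r\ge0,\ r(\partial W)\ge f_m\text{ for all }m\text{ and all }m\text{-blind }W\}. \tag{4}$$

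In case (D) we set

$$\Gamma(f):=f\cdot\min\{\mathbb E|U|:\ \mathbb P[W_i(U)\text{ is blind}]\le\tfrac12\text{ for all }i\}, \tag{5}$$

where the minimum is over random sets $U$. Both problems are feasible by A2 and A4. If both cases apply, either definition may be used. The function $\Gamma$ is monotone, positively homogeneous and subadditive. Finally, let

$$\tau_0:=\Gamma(1,\dots,1),\qquad \tau_1:=\max\Big\{\Gamma\big(\beta_1^{1/(2\kappa)},\dots,\beta_M^{1/(2\kappa)}\big):\ \beta\ge0,\ \sum_m\beta_m\le1\Big\}. \tag{6}$$

Since some node is blind, $1/2\le\tau_1\le\tau_0$.

## III. A strategy with adaptive local tolerances

Set $\rho:=\Delta^{-1/(2\kappa-1)}$ and $L:=\lceil N/\rho\rceil$, so that $(\rho/\Delta)^{1/(2\kappa)}=\rho$. In this section and the next we assume $\rho\le N^{-2\kappa}/(n+3)$. This implies

$$L\ge2N+n+1,\qquad \Delta^{-1/(2\kappa)}\le1/N,\qquad L^{2\kappa-2}\le(2N)^{2\kappa-2}\rho\Delta\lesssim\Delta. \tag{7}$$

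Whenever a node broadcasts, it sends all the measurements it holds. A *wave* on $U$ is a sequence of at most $2|U|$ broadcasts, one per step, that delivers the data held by $W_i(U)$ to $i$, for every $i$. It exists by Lemma A.1.

Epoch $k\ge1$ is the time interval $I_k:=[kL+2N,(k+1)L+2N)$. Before the first epoch all estimates are zero. In epoch $k$, target $m$ has a *local tolerance* $b^m_k\in[\rho,1]$ and the refresh frequency

$$f_m:=(b^m_k/\Delta)^{1/(2\kappa)}\in[\rho,1/N]. \tag{8}$$

Each epoch consists of four steps.

**Flooding.** A wave on $\mathcal N$ starts at time $kL$. Thus all nodes know $Y_{kL}$ when the epoch begins.

**Information exchange.** During $I_k$ the nodes follow a random schedule $\Sigma(f)$, drawn from a fresh part of the seed. In its description, time is counted from the start of the epoch and ties are broken by a fixed rule.

In case (D), a wave on an independent copy of the optimal set $U$ in (5) starts at each positive multiple of $\lceil1/f\rceil$.

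In case (U), let $r$ be optimal in (4), so that $r_j\le1$. The *demand* $d_i$ of node $i$ is the largest $f_m$ for which $\{i\}$ is $m$-blind, or zero if there is none. Scan the nodes by nonincreasing demand, and declare a node a *hub* if its distance from all previous hubs is at least three. Let $\eta(j)$ be a hub of largest demand within distance three of $j$. The schedule has two parts.

- At each step, each node $j$ independently starts an *exchange* with probability $r_j$. Data are relayed from $j$ to $\eta(j)$ and back along a shortest path, and then $j$ broadcasts again. This takes at most seven broadcasts in consecutive steps.
- For $l\ge0$, let $H_l$ be the set of hubs with demand at least $2^{-l}$. Join two of them if their distance is at most seven, and take a spanning tree of each resulting component. Let $U_l$ consist of $H_l$ and of the nodes of one shortest path for each tree edge. A wave on $U_l$ starts at each positive multiple of $2^l$.

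For $s\le t$ in $I_k$, let $W_i(s,t)$ consist of $i$ and of the nodes having a path to $i$ on which the nodes before $i$ are scheduled at increasing times in $[s,t)$. At time $t$, node $i$ holds the measurements of these nodes up to time $s$.

**Estimation.** Fix a target $m$. Given $W$, keep one node for each sensor type occurring in $W$, and stack their outputs and output matrices in $y^W_s$ and $C_W$. By pole placement on $\mathbb R^n/O^m_W$, there is a gain $G_W$ such that $F_W:=A-G_WC_W$ satisfies

$$F_W=A\text{ on }O^m_W,\qquad \operatorname{Im}F_W^n\subseteq O^m_W. \tag{9}$$

We fix one gain for each subset of $\mathcal L$. The *$W$-observer* is the recursion $\hat x_{s+1}=A\hat x_s+G_W(y^W_s-C_W\hat x_s)$. Let $\bar x^m_t$ be the centralized estimate given by the $\mathcal N$-observer started from zero.

At time $t\in I_k$, let $t'$ be the largest $s\le t$ in $I_k$ for which $W_i(s,t)$ is not $m$-blind, and let $W:=W_i(t',t)$. If there is no such $s$, let $t':=kL$ and $W:=\mathcal N$. Node $i$ starts from $\bar x^m_{kL}$, runs the $W$-observer up to time $t'$, and then runs the $\{i\}$-observer up to time $t$. The result is $\hat x^{i,m}_t$.

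**Tolerance update.** Let $\mathbb E_\Sigma$ denote the average over the schedule of the epoch, with the measurements held fixed. Define the loss

$$\ell^{i,m}_k:=\frac1{K_2\Delta L}\sum_{t\in I_k}\mathbb E_\Sigma\|\bar x^m_t-\hat x^{i,m}_t\|^2, \tag{10}$$

where the constant $K_2$ is fixed in Proposition IV.2. Starting from $\beta^{i,m}_1=\beta^{i,m}_2=\rho/(NM)$, set

$$\beta^{i,m}_{k+2}=\beta^{i,m}_k\exp\big(\min\{\rho\,\ell^{i,m}_k,1\}-6\rho\big),\qquad b^m_k=\min\Big\{1,\ \rho+\sum_i\beta^{i,m}_k\Big\}. \tag{11}$$

The loss $\ell_k^{i,m}$ involves only measurements taken before time $(k+1)L+2N$. By (7), $\beta_k^{i,m}$ and $b^m_k$ are therefore functions of $Y_{kL-n-1}$, and all nodes can compute them when epoch $k$ begins.

> **Algorithm 1.** For $k=1,2,\dots$
>
> 1. Run a wave on $\mathcal N$ from time $kL$.
> 2. Compute the local tolerances by (11) and the frequencies by (8).
> 3. During $I_k$, broadcast according to $\Sigma(f)$.
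> 4. At each $t\in I_k$, compute $\hat x^{i,m}_t$ as in the estimation step.

The algorithm does not use $b$. The data affect the transmission times only through the local tolerances.

## IV. Error and rate analysis

We first show that $\Sigma(f)$ delivers the prescribed frequencies at a cost of order $\Gamma(f)$.

**Proposition IV.1.** *The expected number of broadcasts in the first $t$ steps of $\Sigma(f)$ is at most $35\,\Gamma(f)\,t$. Moreover, there is a constant $K_1$ such that, for all $i,m$ and $s\le t$ in the epoch,*

$$\mathbb P[W_i(s,t)\text{ is }m\text{-blind}]\le2e^{-f_m(t-s)/K_1}. \tag{12}$$

*Proof.* For (12) it suffices to find a length $P\lesssim1/f_m$ with the following property. For every $s$ there is an event of probability at least $1/2$, determined by the random choices made in $[s,s+P)$, on which $W_i(s,s+P)$ is not $m$-blind. Indeed, $W_i(s,t)$ contains the corresponding set of each subinterval, and disjoint subintervals give independent events.

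In case (D) the expected cost is at most $2\Gamma(f)t$. Every interval of length $\lceil1/f\rceil+2N\lesssim1/f$ contains a complete wave, which succeeds with probability at least $1/2$ by (5).

Consider case (U). Distinct hubs $h$ have disjoint neighborhoods, and $r(\partial\{h\})\ge d_h$ by (4). Hence the demands of the hubs sum to at most $\Gamma(f)$. Since $|U_l|\le7|H_l|$, the waves cost at most

$$t\sum_l14|H_l|2^{-l}=14\,t\sum_{h\text{ hub}}\ \sum_{l:\,2^{-l}\le d_h}2^{-l}\le28\,\Gamma(f)\,t.$$

The exchanges cost at most $7\Gamma(f)t$ in expectation.

We may now assume that $\{i\}$ is $m$-blind. Choose $l$ with $2^{-l}\le f_m<2^{1-l}$. For each $O\in\mathcal O$ with $O\subseteq O^m_i$, let $V_O$ be the connected component of $i$ in the subgraph induced by $\{j:O\subseteq O^m_j\}$. The set $V_O$ is $m$-blind, so $r(\partial V_O)\ge f_m$. By maximality, $O\not\subseteq O^m_j$ for every $j\in\partial V_O$.

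Every node of $V_O$ has demand at least $f_m$. By the choice of the hubs, it is within distance two of a hub whose demand is at least as large. Therefore $\eta(j)\in H_l$ for all $j\in V_O\cup\partial V_O$. This set is connected, and the hubs of adjacent nodes are at distance at most seven. Hence all these hubs lie in the same tree of level $l$ as $\eta(i)$. Taking $O=O^m_i$ shows that this includes the hubs of the neighbors of $i$.

Take three consecutive intervals of lengths $\lceil K/f_m\rceil+7$, $2^l+2N$ and $\lceil K/f_m\rceil+7$, where $K:=\log(2|\mathcal O|+2)$. Their total length is $\lesssim1/f_m$. Consider the event on which

- for each $O$ as above, some node of $\partial V_O$ starts and completes an exchange in the first interval, and
- some neighbor of $i$ starts and completes an exchange in the third interval.

Since also $r(\partial\{i\})\ge f_m$, this event has probability at least $1-(|\mathcal O|+1)e^{-K}=1/2$.

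The second interval contains a complete wave on $U_l$. So on this event the set $W$ of nodes whose data reach $i$ contains $i$ and meets every $\partial V_O$. If $W$ were $m$-blind, then $O:=O^m_W$ would belong to $\mathcal O$ and be contained in $O^m_j$ for all $j\in W$. This is impossible for $j\in W\cap\partial V_O$. ∎

The next result bounds the loss of an epoch by the ratio between the tolerance that nature spends on a target and the local tolerance assigned to it.

**Proposition IV.2.** *There is a constant $K_2$ with the following property. Let $b\le1$, let the actual model be in $\mathcal B(b)$, and let the $b^m_k\in[\rho,1]$ be any functions of $Y_{kL-n-1}$. Then*

$$\ell^{i,m}_k\le\frac{\bar a^m_k}{b^m_k}+\sigma^{i,m}_k \tag{13}$$

*for some nonnegative random variables with $\sum_m\bar a^m_k\le b$ and $\mathbb E[\sigma^{i,m}_k|Y_{kL-n-1}]\le1$.*

*Proof.* Fix $i,m$ and $t\in I_k$. Let $\varepsilon^{j,m}_s:=y^{j,m}_s-C^{j,m}\bar x^m_s$, and let $\varepsilon^W_s$ stack these residuals in the same way as $y^W_s$. Put $W_s:=W$ for $s<t'$ and $W_s:=\{i\}$ for $s\ge t'$. The difference $\delta_s$ between $\bar x^m_s$ and the state of the observer run by node $i$ satisfies $\delta_{kL}=0$ and

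$$\delta_{s+1}=F_{W_s}\delta_s+e_s,\qquad e_s:=G_{\mathcal N}\varepsilon^{\mathcal N}_s-G_{W_s}\varepsilon^{W_s}_s.$$

Therefore

$$\bar x_t^m-\hat x_t^{i,m}=\delta_t=\sum_{u=1}^{t-kL}\Psi_ue_{t-u},\qquad \Psi_u:=F_{W_{t-1}}\cdots F_{W_{t-u+1}},$$

where $t-kL\le2L$ and each $e_s$ involves at most $2|\mathcal L|$ residuals.

Let $\alpha:=t-t'+n$. If $u\le\alpha$, then $\Psi_u$ is a power of $F_{\{i\}}$ times fewer than $n$ factors $F_W$. By (9) and A1,

$$\|\Psi_u\|\lesssim u^{\kappa-1},\qquad u\le\alpha. \tag{14}$$

If $u>\alpha$, then $\Psi_u=A^{u-1-n}F_W^n$, by (9) and because $O^m_W\subseteq O^m_i$. The order of $O^m_W$ is less than $\kappa$. Hence $\|\Psi_u\|\lesssim u^{\kappa-2}$ if $\kappa\ge2$, and $\|\Psi_u\|$ decays exponentially if $\kappa=1$. In both cases

$$\sum_{\alpha<u\le t-kL}\|\Psi_u\|\lesssim L^{\kappa-1}. \tag{15}$$

If $t-t'>u+2N$ with $u\ge0$, then $t-u\in I_k$ and $W_i(t-u,t)$ is $m$-blind. Since $f_mN\le1$, (12) gives $\mathbb P_\Sigma[\alpha\ge u]\lesssim e^{-f_mu/K_1}$. By the Cauchy–Schwarz inequality,

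$$\mathbb E_\Sigma\big[\alpha^{2\kappa-1}\mathbf 1_{\alpha\ge u}\big]\lesssim f_m^{1-2\kappa}e^{-f_mu/(2K_1)}. \tag{16}$$

Split each residual as $\varepsilon=\mu+\zeta$ according to Lemma A.2. Write $\delta_t=\delta^\mu_t+\delta^\zeta_t+\delta^{\rm old}_t$. The first two terms collect the $\mu$ and $\zeta$ parts with $u\le\alpha$, and the last one collects all terms with $u>\alpha$.

By (14), the Cauchy–Schwarz inequality and Lemma A.2,

$$\|\delta^\mu_t\|^2\lesssim\alpha^{2\kappa-1}\sum_{u=1}^{t-kL}\mathbf 1_{\alpha\ge u}\,a^m_{t-u}.$$

Average with (16) and sum over $t\in I_k$. With $\bar a^m_k:=\frac1{2L}\sum_{s=kL}^{(k+2)L-1}a^m_s$, we get

$$\frac1L\sum_{t\in I_k}\mathbb E_\Sigma\|\delta^\mu_t\|^2\lesssim f_m^{-2\kappa}\,\bar a^m_k=\Delta\,\frac{\bar a^m_k}{b^m_k},\qquad \sum_m\bar a^m_k\le b.$$

For the other two terms, condition on $Y_{kL-n-1}$ and on the schedule. Given $Y_{kL-n-1}$, the schedule is independent of the measurements. By Lemma A.2, terms $\zeta_s$ more than $n$ steps apart are conditionally uncorrelated. Thus (14) bounds the conditional second moment of $\delta^\zeta_t$ by a constant times $\alpha^{2\kappa-1}$. By (16), its average over the schedule is $\lesssim f_m^{1-2\kappa}\le\rho^{1-2\kappa}=\Delta$.

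By Minkowski's inequality, (15) and (7), the conditional second moment of $\delta^{\rm old}_t$ is $\lesssim L^{2\kappa-2}\lesssim\Delta$. The claim follows for $K_2$ large enough, with

$$\sigma^{i,m}_k:=\frac3{K_2\Delta L}\sum_{t\in I_k}\mathbb E_\Sigma\big[\|\delta^\zeta_t\|^2+\|\delta^{\rm old}_t\|^2\big].\qquad∎$$

We now show that (11) keeps every error small on average, while the weights $\beta_k^{i,m}$ sum to at most $\max\{b,\rho\}$ in expectation.

**Proposition IV.3.** *For every $b\in[0,1]$, Algorithm 1 satisfies*

$$J\lesssim\Delta,\qquad R\lesssim\tau_0\rho+\tau_1(b/\Delta)^{1/(2\kappa)}.$$

*If (11) is replaced by $b^m_k=\max\{b,\rho\}$, the strategy is time-triggered and satisfies the same bounds with $\tau_0$ in place of $\tau_1$.*

*Proof.* Fix a model in $\mathcal B(b)$. All the bounds below are uniform in this choice. Put

$$S^m_k:=\sum_i\beta^{i,m}_k,\qquad S_k:=\sum_mS^m_k,\qquad \bar\ell_k^{i,m}:=\min\{\ell_k^{i,m},1/\rho\}.$$

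We have $S^m_k/b^m_k\le1+S^m_k$ and $\bar a^m_k\le1$. Hence (13) gives

$$\mathbb E\Big[\sum_{i,m}\beta^{i,m}_k\bar\ell^{i,m}_k\,\Big|\,Y_{kL-n-1}\Big]\le b+2S_k.$$

Since $e^x\le1+2x$ on $[0,1]$, it follows from (11) that

$$\mathbb E S_{k+2}\le e^{-6\rho}\big((1+4\rho)\mathbb ES_k+2\rho b\big)\le e^{-2\rho}\,\mathbb ES_k+(1-e^{-2\rho})\,b.$$

As $S_1=S_2=\rho$, we obtain

$$\mathbb ES_k\le\max\{b,\rho\}\le1\quad\text{for all }k. \tag{17}$$

*Rate.* By (8) and (11), $f_m\le\rho+(S^m_k/\Delta)^{1/(2\kappa)}$. The properties of $\Gamma$ and (6) yield

$$\Gamma(f)\le\tau_0\rho+\tau_1(S_k/\Delta)^{1/(2\kappa)}.$$

By Jensen's inequality and (17), $\mathbb E\,\Gamma(f)\le2\tau_0\rho+\tau_1(b/\Delta)^{1/(2\kappa)}$. Flooding adds $2N/L\le2\rho\le4\tau_0\rho$ broadcasts per step. The bound on $R$ now follows from Proposition IV.1.

*Error.* Fix $i,m$ and omit them from $\ell$, $\beta$ and $\sigma$. Taking logarithms in (11) and summing gives

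$$\rho\sum_{k=1}^{\bar k}(\bar\ell_k-6)=\log\beta_{\bar k+1}+\log\beta_{\bar k+2}+2\log(NM/\rho).$$

By (17) and Jensen's inequality, $\mathbb E\log\beta_k\le0$. Moreover $\bar a^m_k/b^m_k\le1/\rho$, so (13) implies $\ell_k\le\bar\ell_k+\sigma_k$. Therefore

$$\sum_{k=1}^{\bar k}\mathbb E\,\ell_k\le7\bar k+\frac2\rho\log\frac{NM}\rho.$$

By Lemma A.2, $\mathbb E\|x^m_t-\bar x^m_t\|^2\lesssim1$, and the finitely many steps before the first epoch contribute a uniformly bounded amount. Together with (10), this gives $J\lesssim\Delta$.

Finally, let $b^m_k=\max\{b,\rho\}$. The schedule then depends only on the seed, and (13) gives $\mathbb E\,\ell^{i,m}_k\le2$. Also $\Gamma(f)\le\tau_0\big(\rho+(b/\Delta)^{1/(2\kappa)}\big)$, which proves the last claim. ∎

## V. The minimax transmission rate

A lower bound cannot simply count deliveries, because a node may also learn from the silence of its neighbors. We therefore compare two runs of the same strategy that differ in one hidden amplitude. If a node can tell them apart, then the transmitters of the two runs *together* must connect it to a sensor that sees the amplitude.

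Let $\varphi(\beta):=\Delta^{-1/(2\kappa-1)}+(\beta/\Delta)^{1/(2\kappa)}$.

**Proposition V.1.** *Let $\Delta\ge1$, $b\le1$ and $J(\pi,b)\le\Delta$. For all $b_1,\dots,b_M\ge0$ with sum at most $b$,*

$$R(\pi,b)\gtrsim\Gamma\big(\varphi(b_1),\dots,\varphi(b_M)\big).$$

*If $\pi$ is time-triggered, then $R(\pi,b)\gtrsim\tau_0\,\varphi(b)$.*

*Proof.* For $O\in\mathcal O$, let $h^O$, $g^O$ and $T_*$ be given by Lemma A.3. Set $T_m:=\lceil K_3/\varphi(b_m)\rceil$, where the constant $K_3\ge2T_*$ is chosen below. Since $\varphi(b_m)\le2$, we have $T_*\le T_m\le2K_3/\varphi(b_m)$. Considering the larger of the two terms of $\varphi(b_m)$, we also get

$$(b_m+1/T_m)\,T_m^{2\kappa}\ge K_3\Delta/2. \tag{18}$$

*The models.* For target $m$, divide time into windows of length $T_m$. In the window starting at $t_0$, let

$$w^m_{t_0+s}=\xi^m_{t_0+s}+\frac{\sqrt{2b_m}}{|\mathcal O|}\sum_{O\in\mathcal O}\theta_O\,h^O_s,\qquad0\le s<T_m.$$

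Here $\xi^m$ and the measurement noises are nominal. The amplitudes $\theta_O$ are uniform on $[-1,1]$ and independent across subspaces, windows and targets. For fixed amplitudes, the mean of $w^m_t$ has squared norm at most $2b_m$. The relative entropy per step is then at most $\sum_mb_m\le b$, so the model is in $\mathcal B(b)$.

From now on, expectations also average over the amplitudes. Fix $\epsilon>0$ and a large horizon $T$ that is a multiple of all the $T_m$. Let $r_j:=T^{-1}\sum_{t<T}\mathbb E[c^j_t]$. For $T$ large enough, $r(\mathcal N)\le R(\pi,b)+\epsilon$ and every average error over $[0,T)$ is at most $2\Delta$.

*Two runs.* Fix $m$ and pick one of its windows in $[0,T)$ uniformly at random. Let $U$ be the set of nodes that broadcast in this window. For $O\in\mathcal O$, regard $\xi^m$ and $h^O$ on the window as vectors of $\mathbb R^{nT_m}$. Build a second run by redrawing $\theta_O$ and the component of $\xi^m$ along $h^O$ in this window. Everything else, including the seed, is kept. The second run has the same law as the first. Let $U_O$ be its set of transmitters in the window.

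At time $t_0+s$ the noises of the two runs differ by $\vartheta h^O_s$ for a scalar $\vartheta$, and the states differ by $\vartheta g^O_s\in O$. The scalar $\vartheta$ is a sum of independent terms. One is uniform on an interval of length $2\sqrt{2b_m}/|\mathcal O|$, and another is Gaussian with variance $\|h^O\|^{-2}\ge1/T_m$. Its density is therefore $\lesssim(b_m+1/T_m)^{-1/2}$. Hence there is a constant $\gamma$ such that

$$\mathbb P\big[\vartheta^2\le\gamma(b_m+1/T_m)\big]\le\frac1{4|\mathcal O|}. \tag{19}$$

For a node $i$, let $\mathcal F_{i,O}$ be the event that $O\subseteq O^m_j$ for all $j\in W_i(U\cup U_O)$. We claim that

$$\mathbb P[\mathcal F_{i,O}]\le\frac1{2|\mathcal O|}. \tag{20}$$

The two runs coincide before the window. On $\mathcal F_{i,O}$, the nodes of $W_i(U\cup U_O)$ take the same measurements in both runs during the window. By (3), they hear nothing from outside this set during the window, in either run. By induction on time, they send the same messages and form the same estimates in both runs.

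Let $E$ and $E'$ be the squared errors of node $i$ on target $m$, summed over the window, in the two runs. On $\mathcal F_{i,O}$ the estimates agree, so

$$E+E'\ge\frac{\vartheta^2}2\sum_{s<T_m}\|g^O_s\|^2\gtrsim\vartheta^2\,T_m^{2\kappa+1}.$$

On the other hand, $\mathbb E[E+E']\le4\Delta T_m$. By Markov's inequality and (18),

$$\mathbb P\big[\mathcal F_{i,O},\ \vartheta^2>\gamma(b_m+1/T_m)\big]\lesssim\frac{\Delta}{(b_m+1/T_m)T_m^{2\kappa}}\le\frac2{K_3},$$

where the implied constant does not depend on $K_3$. For $K_3$ large enough, this and (19) prove (20).

*Case (U).* Let $W$ be $m$-blind, $O:=O^m_W$ and $i\in W$. Outside $\mathcal F_{i,O}$, the set $W_i(U\cup U_O)$ contains a node that is not in $W$. The path from that node to $i$ passes through a node of $\partial W\cap(U\cup U_O)$. Thus

$$\tfrac12\le\mathbb E|\partial W\cap U|+\mathbb E|\partial W\cap U_O|\le2T_m\,r(\partial W).$$

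It follows that $8K_3\,r(\partial W)\ge\varphi(b_m)$. So $8K_3r$ is feasible in (4) for $f_m=\varphi(b_m)$, and the first claim follows as $\epsilon\to0$.

If $\pi$ is time-triggered, then $r$ does not depend on the model. Apply the argument once for each $m$, with $b_m=b$ and a common horizon. This gives $8K_3\,r(\partial W)\ge\varphi(b)$ for all $m$ and all $m$-blind $W$, and the second claim follows.

*Case (D).* Let $U^*:=U\cup\bigcup_OU_O$, so that $\mathbb E|U^*|\le(|\mathcal O|+1)\,T_1\,r(\mathcal N)$. If $W_i(U^*)$ is blind, then $\mathcal F_{i,O}$ occurs for $O=O^1_{W_i(U^*)}$. By (20) and a union bound, this has probability at most $1/2$. So $U^*$ is feasible in (5), and $r(\mathcal N)\gtrsim\tau_0\,\varphi(b_1)$. Both claims follow. ∎

We can now state the main result.

**Theorem V.1.** *Assume A1–A4, so that the network is undirected or $M=1$. There is a constant $K_0$ such that, for all $b\in[0,1]$ and all $\Delta\ge K_0N^{2\kappa(2\kappa-1)}$,*

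$$R_{ET}(\Delta,b)\asymp\tau_0\,\Delta^{-1/(2\kappa-1)}+\tau_1\,(b/\Delta)^{1/(2\kappa)},$$

$$R_{TT}(\Delta,b)\asymp\tau_0\,\Delta^{-1/(2\kappa-1)}+\tau_0\,(b/\Delta)^{1/(2\kappa)}.$$

*Moreover, there is one strategy $\pi$ such that $J(\pi,b)\le\Delta$ and $R(\pi,b)\lesssim R_{ET}(\Delta,b)$ for all $b\in[0,1]$. All constants depend only on $A$, $B$ and $\mathcal L$.*

*Proof.* By Proposition IV.3, the two strategies considered there have $J\le K\Delta$ for a constant $K\ge1$. Run them with $\Delta/K$ in place of $\Delta$. For $K_0$ large enough, the condition on $\rho$ in Section III still holds, and the rate bounds change only by a constant factor. This proves the upper bounds. The first one is attained by a strategy that does not use $b$.

For the lower bound on $R_{ET}$, apply Proposition V.1 with $b_m=b\beta_m$, where $\beta$ is optimal in (6). By monotonicity and homogeneity,

$$\Gamma\big(\varphi(b_1),\dots,\varphi(b_M)\big)\ge\max\big\{\tau_0\Delta^{-1/(2\kappa-1)},\ \tau_1(b/\Delta)^{1/(2\kappa)}\big\}.$$

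The lower bound on $R_{TT}$ is the second claim of Proposition V.1. ∎

On undirected networks, duality identifies the least favorable way to split the tolerance. A *packing* assigns a weight $\omega_{m,W}\ge0$ to each target $m$ and each $m$-blind set $W$, subject to $\sum_{(m,W):\,j\in\partial W}\omega_{m,W}\le1$ for every node $j$. Let $\mathcal P$ be the set of the resulting vectors $p$, where $p_m:=\sum_W\omega_{m,W}$.

**Corollary V.1.** *Under the hypotheses of Theorem V.1, $R_{TT}\asymp R_{ET}$ if $b=0$ or $M=1$. In case (U), with $q:=2\kappa/(2\kappa-1)$,*

$$\tau_0=\max_{p\in\mathcal P}\|p\|_1,\qquad \tau_1=\max_{p\in\mathcal P}\|p\|_q,\qquad \frac{R_{TT}}{R_{ET}}\lesssim\frac{\tau_0}{\tau_1}\le\min\{M,N\}^{1/(2\kappa)}.$$

*If $p$ attains $\tau_1$, then $\beta_m=p_m^q/\|p\|_q^q$ is optimal in (6).*

*Proof.* The first claim follows from the theorem, since $\tau_0=\tau_1$ when $M=1$. Linear programming duality applied to (4) gives $\Gamma(f)=\max_{p\in\mathcal P}p^\top f$. The formula for $\tau_0$ is immediate. Hölder's inequality and its equality case give the formulas for $\tau_1$ and $\beta$.

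The packings form a polytope with $N$ constraints besides nonnegativity. So $\tau_0$ is attained at a vertex with at most $N$ nonzero weights. The corresponding $p$ has at most $\min\{M,N\}$ nonzero entries, whence $\|p\|_1\le\min\{M,N\}^{1-1/q}\|p\|_q$. ∎

## VI. Examples

In the following examples, $b$ and $\Delta$ are in the range of Theorem V.1.

*One target.* The tracking model simulated in [1] is a double integrator in three dimensions, and the network contains nodes without sensors. Hence $\kappa=2$, and on every strongly connected network from which the target is observable,

$$R_{ET}\asymp R_{TT}\asymp\tau_0\big(\Delta^{-1/3}+(b/\Delta)^{1/4}\big).$$

Any positive tolerance changes the exponent from $1/3$ to $1/4$ as $\Delta\to\infty$. Here the advantage of Algorithm 1 is that it needs no knowledge of $b$. If the nominal model is correct, it broadcasts at a rate of order $\tau_0\Delta^{-1/3}$. A time-triggered strategy with the same guarantee on $\mathcal B(1)$ needs order $\tau_0\Delta^{-1/4}$ under every model.

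*A ring.* Let $M=N\ge3$ on an undirected ring. Node $m$ has $C^{m,m}=0$ and measures every other target with $C=I$, and all $D^{i,m}=I$. The only $m$-blind set is $\{m\}$, so the constraints in (4) read $r_{m-1}+r_{m+1}\ge f_m$. Summing them gives $\Gamma(f)\ge\frac12\sum_mf_m$, and the choice $r_{m-1}=f_m$ gives $\Gamma(f)\le\sum_mf_m$. Therefore $\tau_0\asymp N$ and $\tau_1\asymp N^{1-1/(2\kappa)}$, that is,

$$R_{ET}\asymp N\varphi(b/N),\qquad R_{TT}\asymp N\varphi(b).$$

Event triggering divides the tolerance by $N$. For any $b>0$ and $\Delta$ large enough, the gain is of order $N^{1/(2\kappa)}$, so the bound in Corollary V.1 is attained.

In this example each node can estimate the other targets from its own measurements, with total error $\lesssim N$. The same rates therefore hold, for $K_0$ large enough, when $\Delta$ bounds the error on the whole state, as in [1].

*One sensor for all targets.* Suppose that one node of an undirected network observes every target and the others have no sensors. All targets then have the same blind sets, so $\Gamma(f)=\tau_0\max_mf_m$ and $\tau_1=\tau_0$. There is no gain beyond a constant, because the same broadcasts serve all targets.

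## VII. Conclusion

We have determined, up to constants independent of the network, the broadcast rate needed to track marginally stable targets under a relative entropy tolerance $b\le1$. The result holds at low rates, for time-averaged errors and unlimited packets, on undirected networks or with a single target. In this setting, an unbounded worst-case advantage of event triggering arises only from model uncertainty shared by several targets. Adapting the local tolerances to the observed errors is enough to obtain it.

Several cases are not covered: directed networks with many targets, unstable dynamics, packets of bounded size, and an error bound $\Delta$ imposed at every instant.

## Appendix

**Lemma A.1.** *For every $U\subseteq\mathcal N$ there is a wave on $U$.*

*Proof.* Order the strongly connected components of the subgraph induced by $U$ so that all arcs between them point forward, and treat them in this order. In each component fix a root. Let the nodes of the component broadcast once by decreasing distance to the root, and then once by increasing distance from the root, with distances taken inside the component. After the first pass, the root holds everything the component held. In the second pass, every node of the component broadcasts all of it. By induction over the components, data travel along every path in $U$ and reach every node that hears its last node. ∎

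**Lemma A.2.** *Let the actual model be in $\mathcal B(b)$ with $b\le1$. Then $\mathbb E\|w_t^m\|^2\lesssim1$ for all $t$, and $\mathbb E\|x^m_t-\bar x^m_t\|^2\lesssim1$ for $t\ge n$. For $t\ge n$, write*

$$\varepsilon^{j,m}_t:=y^{j,m}_t-C^{j,m}\bar x^m_t=\mu^{j,m}_t+\zeta^{j,m}_t,\qquad \mu^{j,m}_t:=\mathbb E[\varepsilon^{j,m}_t|Y_{t-n-1}].$$

*Then $\zeta^{j,m}_t$ is a function of $Y_t$ with zero mean given $Y_{t-n-1}$. The second moments of $\varepsilon^{j,m}_t$ and $\zeta^{j,m}_t$ given $Y_{t-n-1}$ are $\lesssim1$. Finally, there are $a^m_t\ge0$ with $\sum_ma^m_t\le b$ and $\|\mu^{j,m}_t\|^2\lesssim a^m_t$ for all $j$, almost surely.*

*Proof.* Let $s<t$, and let $Q$ be the conditional law of $\nu_t$ given $Y_s$. By (2) and the convexity of relative entropy, $D_{KL}(Q,\mathrm N(0,I))\le b$. The Donsker–Varadhan inequality [14] then gives

$$\mathbb E_Q\,\psi\le b+\log\mathbb E_{\mathrm N(0,I)}\,e^{\psi}$$

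whenever the last expectation is finite. Taking $\psi=(v^\top\nu_t)^2/4$ with $\|v\|=1$, and then $\psi=(\mathbb E_Q\nu_t)^\top\nu_t$, we obtain

$$\mathbb E[(v^\top\nu_t)^2|Y_s]\le4b+2\log2,\qquad \|\mathbb E[\nu_t|Y_s]\|^2\le2b. \tag{21}$$

By A2 and (9), $F_{\mathcal N}^n=0$. So, for $t\ge n$, both $x^m_t-\bar x^m_t$ and $\varepsilon^{j,m}_t$ are linear combinations of $\nu^m_{t-n},\dots,\nu^m_t$. The norms and the numbers of rows of the coefficient matrices are bounded by a constant. The first bound in (21) therefore gives all the claims on second moments. The second bound gives the last claim, with

$$a^m_t:=\frac1{2(n+1)}\sum_{u=0}^n\big\|\mathbb E[\nu^m_{t-u}|Y_{t-n-1}]\big\|^2.$$

The remaining properties of $\zeta^{j,m}_t$ hold by definition. ∎

**Lemma A.3.** *There is a constant $T_*\ge1$ with the following property. For each $O\in\mathcal O$ there is a sequence $h^O_s\in\mathbb R^n$ with $\|h^O_s\|\le1$ such that $g^O_t:=\sum_{s<t}A^{t-1-s}Bh^O_s$ lies in $O$ for all $t$, and*

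$$\sum_{t<T}\|g^O_t\|^2\gtrsim T^{2\kappa+1}\qquad\text{for all }T\ge T_*.$$

*Proof.* Since $O$ has order $\kappa$, there are $\lambda$ with $|\lambda|=1$ and $z$ in the complexification of $O$ such that $z':=(A-\lambda I)^{\kappa-1}z$ is an eigenvector for $\lambda$. If $\lambda$ is real, take $z$ real. Scale $z$ so that $\|B^{-1}z\|=1$, and set $h^O_s:=B^{-1}\operatorname{Re}(\lambda^sz)$. Expanding the powers of $A$ gives

$$g^O_t=\operatorname{Re}\sum_{l=0}^{\kappa-1}\binom t{l+1}\lambda^{t-1-l}(A-\lambda I)^lz\in O.$$

The term with $l=\kappa-1$ is $\binom t\kappa\operatorname{Re}(\lambda^{t-\kappa}z')$, and the others have norm $\lesssim t^{\kappa-1}$.

The norm of $\operatorname{Re}(\lambda^{t-\kappa}z')$ is bounded away from zero. This is clear for real $\lambda$. Otherwise it holds because $\operatorname{Re}z'$ and $\operatorname{Im}z'$ are linearly independent. Hence $\|g^O_t\|\gtrsim t^\kappa$ for large $t$. Only finitely many subspaces $O$ can arise from $A$ and $\mathcal L$, so the constants are uniform. ∎
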